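\documentclass{article}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\Cadv}{\mathcal{C}_{\mathsf{adv}}}
\newcommand{\Sing}{\mathfrak{S}}

\begin{document}

\begin{center}
{\bf\Large Classification and Adversarial Examples in Consistent Kernel Regression:\\ A Wave-Optics Perspective}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Theoretical accounts of adversarial examples usually rely on high input dimension, label noise, misspecification or overfitting. We show that a standard learning method can be brittle everywhere with none of these present. The method is ridge regression with a fixed Gaussian kernel, trained on noiseless binary labels at uniformly random points of the $D$-dimensional torus. For $D\ge15$ and almost every linear threshold of the lowest Fourier features whose offset is not too large, the regression and classification risks tend to $0$, while the adversarial risk tends to $1$ at every fixed radius. The same holds for early-stopped gradient flow and Fourier least squares. Ridge regression with a Mat\'ern kernel is robust on the same data. The cause is that a curved decision boundary focuses its Gibbs oscillations, and the Talbot effect copies the focus to a dense set of rational translates. For $D\ge91$ this happens for a $C^2$-open and $C^1$-dense set of smooth boundaries. When one class is a ball, we show that brittleness begins exactly in dimension six, and we find the exact exponent of the critical perturbation radius.
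\end{abstract}

\section{Introduction}

Can a learning procedure create adversarial examples when nothing in the problem forces them? Narang, Muthukumar and Sahai~\cite{nms} showed that it can. They interpolate constant labels on a one-dimensional grid with weighted Fourier features, and Gibbs oscillations flip the prediction beside every training point. The classification risk tends to $0$ and the adversarial risk to $1$, a combination they call \emph{generalizable-but-brittle}.

Their estimator is brittle because it is a poor regressor. Its kernel changes with the sample size so that the recovered signal shrinks to zero. When the signal survives, their model is robust. Much of the later theory also points to overfitting as the cause and to regularization as the remedy~\cite{donhauser,hao,peng,hou}. This suggests that a fixed, properly regularized method, given enough clean data in fixed dimension, should be robust away from the decision boundary.

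We prove that this is false for Gaussian kernel ridge regression on the torus. The misclassified set has vanishing volume, yet it eventually meets every open set. Szegedy et al.~\cite{szegedy} speculated that adversarial examples are rare but dense, in the way the rational numbers are. In our setting this description is literal: they appear at rational translates of a center of curvature of the decision boundary.

\paragraph{Our contributions:} Throughout, the dimension $D$ and the label function are fixed, the inputs are random, and the labels are noiseless.
\begin{enumerate}
\item We give a geometric condition under which four standard learners are consistent for regression and classification, yet have adversarial risk exactly $1$ with probability tending to one (Theorem~\ref{thm:main}). Apart from nondegeneracy, the condition asks for \emph{one} boundary point at which thirteen principal curvatures coincide.
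\item We show that the condition is common. For $D\ge15$ it holds for almost every linear threshold of the lowest Fourier features with moderate offset (Corollary~\ref{cor:half}). For such labels the model class contains a perfect classifier. For $D\ge91$ it holds for a $C^2$-open, $C^1$-dense set of smooth boundaries (Corollary~\ref{cor:open}). Changing to a Mat\'ern kernel restores robustness (Proposition~\ref{prop:matern}), so the fault lies with the estimator.
\item When one class is a ball, we prove matching bounds (Theorem~\ref{thm:ball}). Vanishing perturbations are harmless for $D\le5$. For $D\ge6$ and most values of the highest learned frequency $\lambda$, the adversarial risk jumps from $0$ to $1$ at radius $\lambda^{-\kappa+o(1)}$, where
\[
\kappa=\frac{(D+1)(D-5)}{D(D-2)} .
\]
\end{enumerate}

\paragraph{Mechanism for results: Focusing and the Talbot effect}
Here is an informal account. Gaussian feature weights decay so fast that regularization acts as a sharp cutoff in $|k|^2$, where $k$ is the frequency. The jump in the labels then emits Gibbs oscillations, which travel along the normals to the boundary. At an ordinary point their amplitude is about $\lambda^{-1}$. At a center of curvature of multiplicity $m$ they add coherently and gain a factor of at least $\lambda^{m/6}$.

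One focus would affect few test points. However, $|k|^2$ is an integer, and this creates copies. For example, translation by $(\frac12,\dots,\frac12)$ multiplies the $k$th feature by $(-1)^{|k|^2}$. All features on one sphere therefore add just as coherently at the translated focus as at the original. Gauss sums produce a similar copy at other rational translates, as in the Talbot effect of optics~\cite{berry}. A copy with denominator $b$ is weaker than the focus by a factor of about $\lambda^{-1}b^{1-D/2}$. Its amplitude is thus about $\lambda^{m/6-2}b^{1-D/2}$, which diverges when $m\ge13$. As the learner resolves higher frequencies, more copies become strong enough to flip the prediction.

\section{Related work}

\paragraph{Generalization:}
Classification can be consistent when regression is not, for Gaussian features~\cite{muthukumar} and for bounded orthonormal systems~\cite{mcrae}. The adversarial examples of~\cite{nms} arise in this gap, whereas ours occur when both tasks are consistent. We take from~\cite{nms} the Fourier model and the idea that Gibbs oscillations cause adversarial examples.

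\paragraph{Adversarial examples:}
Belkin, Hsu and Mitra~\cite{bhm} obtain a dense set of adversarial examples from interpolation of noisy labels. Interpolation also harms robustness in high-dimensional linear models~\cite{donhauser,hao} and in nonparametric regression~\cite{peng}. Early stopping makes the ReLU tangent kernel optimally robust for Sobolev targets~\cite{hou}. On separated classes, suitable local averaging rules converge to robust classifiers, although histograms need not~\cite{bc}. Minimax rates for adversarial classification appear in~\cite{zpy}. We know of no earlier result in which a consistent, regularized estimator with a fixed kernel has adversarial risk tending to one on noiseless data.

\paragraph{Multiple Fourier series:}
Spherical partial sums of the indicator of a ball diverge at its center when $D\ge3$~\cite{pst}. Pinsky and Taylor~\cite{pt} explain this by the focusing of waves and also treat other caustics. The closest result to ours is due to Kuratsubo~\cite{kuratsubo,kn}: for a ball centered at the origin and $D\ge5$, the sums diverge at every rational point. Kawasumi and Yoneda~\cite{ky} use this to contrast Fourier series with neural networks.

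Those dense divergence results concern radial functions. Theorem~\ref{thm:main} needs no symmetry and gives wrong signs at \emph{every} large cutoff. Divergence alone does not imply brittleness, as the case $D=5$ of Theorem~\ref{thm:ball} shows. Our proofs use the Hardy--Littlewood circle method, for the ball in a form close to that of~\cite{msw}, and the expansion of spheres over finite fields~\cite{ir}.

\section{Setup}

\paragraph{Data and feature map:}
Let $\T^D=\R^D/\Z^D$ and $e(t)=e^{2\pi it}$. For a point or a real number, $\|\cdot\|$ is the Euclidean distance to the integer lattice. The inputs $x_1,\dots,x_n$ are independent and uniform on $\T^D$. The labels are $y_i=f^*(x_i)$, where $f^*=1$ on a smoothly bounded open set and $f^*=-1$ elsewhere. We call its boundary $\Gamma$ and write $f^*_k$ for the Fourier coefficients of $f^*$.

The features are $e(k\cdot x)$ for $k\in\Z^D$, with weights $\mu_k=\mu_{-k}\ge0$. They define the kernel $K(x-x')=\sum_k\mu_ke(k\cdot(x-x'))$ and the norm $\|f\|_K^2=\sum_k|f_k|^2/\mu_k$. The periodic Gaussian kernel has $\mu_k=e^{-\sigma|k|^2}$, where $\sigma>0$ is arbitrary and fixed.

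\begin{definition}[Learners]\label{def:learners}
Let $\lambda=\lambda_n\to\infty$ be deterministic, with $\lambda^{2D}=o(n)$. The learned function $\fh$ is one of the following.
\begin{enumerate}
\item[(a)] \emph{Gaussian kernel ridge regression:} the minimizer of $\frac1n\sum_i(y_i-f(x_i))^2+\rho\|f\|_K^2$, with $\rho=e^{-\sigma\lambda^2}$.
\item[(b)] \emph{Gaussian kernel gradient flow:} the solution of $\dot f=\frac1n\sum_i(y_i-f(x_i))K(\cdot-x_i)$ started at $0$, at time $e^{\sigma\lambda^2}$. Here we assume that this time is $o(\sqrt n)$.
\item[(c)] \emph{Least squares} on the features with $|k|\le\lambda$.
\item[(d)] \emph{Bi-level interpolation:} the interpolator of least $\|\cdot\|_K$ on a symmetric set of $B\ge n^3$ frequencies containing $\{|k|\le\lambda\}$, with $\mu_k=1+1/B$ for $|k|\le\lambda$ and $\mu_k=1/B$ for the others.
\end{enumerate}
\end{definition}

Case (a) covers every ridge schedule with $\rho\to0$ and $\log(1/\rho)=o(n^{1/D})$. In particular it covers all negative powers of $n$.

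\paragraph{Test evaluation:}
For $x$ uniform on $\T^D$, the regression, classification and adversarial risks are
\begin{gather*}
\mathcal R(f)=\E(f(x)-f^*(x))^2,\qquad \mathcal C(f)=\Prob[\sgn f(x)\ne f^*(x)],\\
\Cadv(f,\epsilon)=\Prob\big[\sgn f(x')\ne f^*(x)\text{ for some }x'\text{ with }\|x'-x\|\le\epsilon\big].
\end{gather*}
Limits of risks are in probability over the training data. Implied constants may depend on $D$, $\sigma$, $\Gamma$ and other fixed choices, but not on $\lambda$ or $n$. A quantity is \emph{negligible} if it is $O(\lambda^{-j})$ for every $j$. The \emph{denominator} of a rational point $r$ is the least $q\ge1$ with $qr\in\Z^D$. We write $N=\lambda^2$, which need not be an integer.

\section{Adversarial Risk vs Classification Risk}

We first replace each learner by a filtered Fourier series. We then write the filter as a superposition of quadratic phases, whose rational frequencies produce the copies of the focus. Finally, we show that the copies cannot all cancel and that a large copy contains both signs.

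\subsection{Key ingredients}

The lemmas below are proved in Appendix~\ref{app:lemmas}. Define
\begin{equation}\label{eq:pop}
f_\lambda(x)=\sum_kF(|k|^2-N)f^*_k\,e(k\cdot x),
\end{equation}
where $F(u)$ equals $(1+e^{\sigma u})^{-1}$ in case (a), $1-\exp(-e^{-\sigma u})$ in case (b), and $\mathbb I[u\le0]$ in cases (c) and (d). In each case $F$ is nonincreasing and tends to $1$ and $0$ exponentially fast.

\begin{lemma}[Learned function]\label{lem:sample}
In cases (a)--(c), $\|\fh-f_\lambda\|_\infty\to0$ in probability. In case (d), $\fh-f_\lambda\to0$ in probability, both in $L^2$ and along any deterministic sequence of points.
\end{lemma}

For $l\in\Z$ let $\gamma_l=F(l-N)-F(l+1-N)$, and put
\[
W(t)=\frac{\sum_l\gamma_l\,e(-lt)}{1-e(t)} .
\]

\begin{lemma}[The filter]\label{lem:filter}
For every integer $j$,
\[
F(j-N)=\tfrac12+\mathrm{p.v.}\!\int_{-1/2}^{1/2}W(t)e(jt)\,dt .
\]
Moreover $|W(t)|\lesssim\|t\|^{-1}$ and $|\frac d{dt}(e(Nt)W(t))|\lesssim\|t\|^{-2}$. If $\|t\|$ is below a small constant, then $|W(t)|\gtrsim\|t\|^{-1}$.
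\end{lemma}

For a reduced fraction $a/q$, define the Gauss sum
\[
G(a/q,r)=q^{-D}\sum_{k\in(\Z/q\Z)^D}e(a|k|^2/q+k\cdot r)\quad\text{if }qr\in\Z^D,
\]
and set $G(a/q,r)=0$ otherwise. Classically, $|G|\le(2/q)^{D/2}$, and $|G|=q^{-D/2}$ when $q$ is odd and $qr\in\Z^D$. The strength of the copy at displacement $r$ will be
\[
\Sing(r)=\sum_{t\in\mathbb Q/\Z,\ t\ne0}W(t)\,G(t,r).
\]
The terms with denominator $q$ total $O(q^{1-D/2}\log q)$, so the series converges absolutely for $D\ge5$. It depends on $\lambda$, and we need a lower bound that is uniform in $\lambda$. For a prime $\ell$ and $c\in\F_\ell$, let $\mathcal Q_c=\{v\in\F_\ell^D\setminus\{0\}:|v|^2=c\}$.

\begin{lemma}[Copies do not cancel]\label{lem:cancel}
Let $D\ge6$ and $A\ge1$. There is $C$, independent of $\lambda$, with the following property. Let $r_0$ have odd denominator $b$, and let the denominators of $r_1,\dots,r_J$ be proper multiples of $b$, where $J\ge0$. Let $\ell\ge C\log(2b)$ be an odd prime dividing none of the denominators. If $|A_0|=1$ and $\sum_i|A_i|\le A$, then some $c\in\F_\ell$ satisfies
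\[
\Big|\sum_{i=0}^JA_i\,\Sing(r_i+v/\ell)\Big|\ge C^{-1}(b\ell)^{1-D/2}\qquad\text{for all }v\in\mathcal Q_c .
\]
Moreover, for every $c$, the nontrivial Fourier coefficients of the uniform probability measure on $\mathcal Q_c$ are $O(\ell^{1-D/2})$.
\end{lemma}

\begin{lemma}[From large values to errors]\label{lem:sign}
There is a constant $M$ such that the following holds for each $\delta>0$ and all large $\lambda$. If $|f_\lambda(x)|\ge M$, then within distance $\lambda^{-1+\delta}$ of $x$ there is a point where $f_\lambda>1$ and a point where $f_\lambda<-1$.
\end{lemma}

\subsection{Classification and adversarial risk}

If a unit vector $\nu$ is normal to $\Gamma$ at $p$, let $S_p:\nu^\perp\to\nu^\perp$ be the differential of the unit normal field that equals $\nu$ at $p$. Its eigenvalues are the principal curvatures. For a subspace $V\subset\nu^\perp$, we say that $p$ \emph{focuses $V$ at} $o\in\T^D$ if, for some $R\ne0$, we have $S_pv=v/R$ for all $v\in V$ and $o=p-R\nu$.

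\begin{definition}[Focusing boundary]\label{def:focus}
The boundary $\Gamma$ is \emph{focusing} if there are a unit vector $\nu$ and a $13$-dimensional subspace $V\subset\nu^\perp$ such that:
\begin{enumerate}
\item[(i)] $S_p$ is invertible at every point $p\in\Gamma$ at which $\nu$ is normal;
\item[(ii)] one of these points focuses $V$ at some $o_0\in\T^D$, and none of the others focuses $V$ at $o_0$.
\end{enumerate}
\end{definition}

Condition (i) holds for almost every $\nu$ by Sard's theorem, and it implies that there are finitely many such points.

\begin{theorem}[Consistent but brittle everywhere]\label{thm:main}
Let $D\ge14$, let $\Gamma$ be focusing, and let $\fh$ be any learner in Definition~\ref{def:learners}. Then $\mathcal R(\fh)\to0$ and $\mathcal C(\fh)\to0$, but for every $\epsilon>0$,
\[
\Prob\big[\Cadv(\fh,\epsilon)=1\big]\to1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. By a diagonal argument, the conclusion also holds for some $\epsilon_n\to0$. The next three statements are proved in Appendix~\ref{app:cor}.

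\begin{corollary}[Almost every linear threshold]\label{cor:half}
Let $D\ge15$, fix any phases $\phi_1,\dots,\phi_D$, and let
\[
f^*(x)=\sgn\Big(w_0+\sum_{j=1}^Dw_j\cos(2\pi x^{(j)}-\phi_j)\Big),\qquad w_1,\dots,w_D>0,
\]
where $x^{(j)}$ is the $j$th coordinate. Consider the set of $w$ for which $|w_0|$ is less than the sum of the $D-14$ largest of $w_1,\dots,w_D$. For Lebesgue-almost every $w$ in this set, $\Gamma$ is smooth and focusing, so Theorem~\ref{thm:main} applies.
\end{corollary}

These labels are the signs of linear functions of the $2D+1$ most heavily weighted features. Every learner in Definition~\ref{def:learners} can therefore represent the true classifier.

\begin{corollary}[Stability]\label{cor:open}
For $D\ge91$, the focusing boundaries contain a set that is $C^2$-open and $C^1$-dense among all smooth nonempty boundaries.
\end{corollary}

The same data can be learned robustly. The following is a standard equivalent-kernel argument in the spirit of~\cite{silverman}, included for comparison.

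\begin{proposition}[Mat\'ern kernels are robust]\label{prop:matern}
Let $\fh$ be ridge regression with $\mu_k=(1+|k|^2)^{-s}$ and $\rho=\lambda^{-2s}$, where $s>D/2$, $\lambda\to\infty$ and $\lambda^{2D}=o(n)$. For every smooth $\Gamma$, with probability tending to one, $\Cadv(\fh,\epsilon)\lesssim\epsilon+1/\lambda$ for all $\epsilon>0$.
\end{proposition}

\begin{table}[t]
\caption{Limiting risks on noiseless data. In the first two rows, $\epsilon\to0$ sufficiently slowly.}\label{tab}
\begin{center}\small
\begin{tabular}{llccc}
\toprule
Labels and radius & Kernel & Regression & Classification & Adversarial\\
\midrule
Focusing boundary & Gaussian & 0 & 0 & \textbf{1}\\
Any smooth boundary & Mat\'ern & 0 & 0 & 0\\
Ball, $D\le5$, $\epsilon\to0$ & Gaussian & 0 & 0 & 0\\
Ball, $D\ge6$, $\epsilon=\lambda^{-\kappa-\delta}$ & Gaussian & 0 & 0 & 0\\
Ball, $D\ge6$, $\epsilon=\lambda^{-\kappa+\delta}$, under \eqref{eq:cos} & Gaussian & 0 & 0 & \textbf{1}\\
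\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{The Ball Model: Critical Dimension and Critical Radius}

Theorem~\ref{thm:main} does not say how small the perturbation can be. For a spherical boundary we can answer this question.

\begin{theorem}[Sharp phase transitions]\label{thm:ball}
Let $f^*=1$ exactly on the ball $\{\|x\|<R\}$, where $0<R<1/2$. Let $\fh$ be learner (a), (b) or (c). Then $\mathcal R(\fh)\to0$ and $\mathcal C(\fh)\to0$, and the following hold.
\begin{enumerate}
\item If $D\le5$, then $\Cadv(\fh,\epsilon_n)\to0$ for every sequence $\epsilon_n\to0$.
\item If $D\ge6$, let $\kappa=\frac{(D+1)(D-5)}{D(D-2)}$. For every $\delta>0$ we have $\Cadv(\fh,\lambda^{-\kappa-\delta})\to0$. We also have $\Cadv(\fh,\lambda^{-\kappa+\delta})\to1$, provided that
\begin{equation}\label{eq:cos}
\big|\cos\big(2\pi R\lambda-(D+1)\pi/4\big)\big|\ge1/\log\lambda .
\end{equation}
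\end{enumerate}
\end{theorem}

Condition~\eqref{eq:cos} excludes a set of $\lambda$ of density zero, on which the cutoff falls near a zero of the Fourier transform of the ball.

The exponent has a simple reading. Copies can flip the sign up to denominator $Q_*=\lambda^{(D-5)/(D-2)}$. There are about $Q_*^{D+1}$ rational points with such denominators, so a typical test point is at distance $Q_*^{-(D+1)/D}=\lambda^{-\kappa}$ from one. The proof is in Appendix~\ref{app:ball}, and Table~\ref{tab} collects the results.

\paragraph{Scope:} The proofs use the torus, uniform inputs, the squared loss and a fixed bandwidth. We make no claim about other domains or losses, or about bandwidths that shrink with $n$. The results are asymptotic, and the sample sizes they require can be very large. We do not claim that the numbers $13$, $15$ and $91$ are optimal.

\appendix

\section{Proofs of the key ingredients}\label{app:lemmas}

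\subsection{Proof of Lemma~\ref{lem:sample}}

\textbf{Cases (a) and (c).} Let $F_k=\mu_k/(\mu_k+\rho)$ in (a), and $F_k=\mathbb I[|k|\le\lambda]$ in (c). Then $d:=\sum_kF_k\lesssim\lambda^D$. Write $f=\sum_k\beta_k\sqrt{F_k}\,e(k\cdot x)$, so that the feature vector has squared norm $d$. The objective becomes
\[
\frac1n\sum_i|y_i-f(x_i)|^2+\sum_k(1-F_k)|\beta_k|^2 .
\]
Its expectation is minimized by $f_\lambda$, and the matrix of its quadratic part has expectation $I$. Call this matrix $I+E$. Then $\E\|E\|_{\mathrm{HS}}^2\le d^2/n\to0$.

The gradient at $f_\lambda$ is an average of $n$ independent centered vectors. Its mean squared norm is $O(d\,\mathcal R(f_\lambda)/n)=O(d/n)$. Hence the coefficients of $\fh$ and $f_\lambda$ differ by $O_\Prob(\sqrt{d/n})$ in norm, and $\|\fh-f_\lambda\|_\infty=O_\Prob(d/\sqrt n)\to0$.

\textbf{Case (b).} The population flow $g_t$ has coefficients $(1-e^{-\mu_kt})f^*_k$, so it equals $f_\lambda$ at the stopping time. The difference $u_t$ between the two flows satisfies $\dot u_t=-\widehat\Sigma u_t+\xi_t$. Here $\widehat\Sigma$ is the empirical covariance operator, which is positive semidefinite, and $\xi_t$ is the centered average of $(y_i-g_t(x_i))K(\cdot-x_i)$. Since $\E\|\xi_t\|_K\lesssim n^{-1/2}$, we get $\E\|u_t\|_\infty\lesssim\E\|u_t\|_K\lesssim t/\sqrt n\to0$.

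\textbf{Case (d).} Let $K_B(x)=B^{-1}\sum e(k\cdot x)$, summed over all $B$ frequencies, so that $\int|K_B|^2=1/B$. Let $\Phi=(e(k\cdot x_i))_{i\le n,\,|k|\le\lambda}$. The Gram matrix is $\Phi\Phi^*+I+E'$, where $\E\|E'\|_{\mathrm{HS}}^2\le n^2/B\le1/n$. With probability tending to one it is invertible, and the dual coefficients satisfy $|\alpha|\le2\sqrt n$. Then
\[
\fh(x)=\sum_{|k|\le\lambda}\beta_ke(k\cdot x)+\sum_i\alpha_iK_B(x-x_i),\qquad\beta=\Phi^*\alpha .
\]
Let $\beta'$ be the coefficients of learner (c). Multiplying the interpolation equations by $\Phi^*$ gives
\[
(\Phi^*\Phi+I)(\beta'-\beta)=\beta'+\Phi^*E'\alpha .
\]
We showed above that $\Phi^*\Phi=n(I+o_\Prob(1))$ and $|\beta'|=O_\Prob(1)$. Thus $|\beta'-\beta|=O_\Prob(n^{-1/2})$, and the first sum is uniformly within $O_\Prob(\sqrt{d/n})$ of learner (c). The square of the second sum is at most $4n\sum_i|K_B(x-x_i)|^2$, whose mean is at most $4/n$ for each $x$. \qed

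\subsection{Proof of Lemma~\ref{lem:filter}}

We have $\gamma_l\ge0$, $\sum_l\gamma_l=1$ and $F(j-N)=\sum_{l\ge j}\gamma_l$. The principal value of $\int e(mt)(1-e(t))^{-1}dt$ is $\frac12$ for $m\le0$ and $-\frac12$ for $m\ge1$, and the symmetrically truncated integrals are uniformly bounded. Averaging with $m=j-l$ gives the formula.

Since $\sum_l\gamma_l|l-N|\lesssim1$, the function $\sum_l\gamma_le((N-l)t)$ has bounded derivative. It is bounded by $1$ and equals $1$ at $t=0$. The estimates follow. \qed

\subsection{Proof of Lemma~\ref{lem:cancel}}

Put $E=(b\ell)^{1-D/2}\ell^{-1}\log(b\ell)$, and let a bar denote inversion modulo $\ell$. Fix $r=r_i$ and $v\ne0$. Only denominators divisible by $b\ell$ contribute to $\Sing(r+v/\ell)$. Those divisible by $b\ell^2$ contribute $O((b\ell^2)^{1-D/2}\log(b\ell))=O(E)$.

Each remaining $t$ is uniquely $\alpha/\ell+t'$, where $\alpha\in\F_\ell^\times$ and the denominator of $t'$ is prime to $\ell$. The Chinese remainder theorem and completion of the square give
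\[
G(t,r+v/\ell)=G(\alpha/\ell,0)\,e(-\overline{4\alpha}|v|^2/\ell)\,G(t',r).
\]
Therefore
\begin{equation}\label{eq:expand}
\Sing(r+v/\ell)=\sum_{\alpha\ne0}G(\alpha/\ell,0)\,C_r(\alpha)\,e(-\overline{4\alpha}|v|^2/\ell)+O(E),
\end{equation}
where $C_r(\alpha)=\sum_{t'}W(\alpha/\ell+t')G(t',r)$.

We estimate $C_r(\bar b)$. A contributing $t'$ has denominator $bj$ with $\ell\nmid j$. Modulo $1$ we can write $\bar b/\ell+t'=u/(b\ell j)$, where
\[
|u|\le b\ell j/2,\qquad u\equiv j\pmod\ell,\qquad\gcd(u,j)=1 .
\]
The corresponding term is $O(\ell(bj)^{1-D/2}/|u|)$. The pair $(j,u)=(1,1)$ occurs, and every other pair has $u\ne j$. If $j\le\ell/2$, this forces $|u|\ge\ell/2$. Hence, using $D\ge6$, the other pairs contribute at most a constant times
\[
\sum_{j\ge1}\ell(bj)^{1-D/2}\Big(\frac{\log(b\ell j)}\ell+\mathbb I[j>\ell/2]\Big)\lesssim b^{1-D/2}\log(b\ell)=\ell^{D/2}E .
\]
The pair $(1,1)$ contributes zero if $i\ge1$, since $br_i\notin\Z^D$. If $i=0$, its modulus is $|W(1/(b\ell))|\,b^{-D/2}\gtrsim\ell b^{1-D/2}$.

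Now multiply \eqref{eq:expand} by $A_i$ and sum over $i$. Up to an error $O(AE)$, the result is a function of $c=|v|^2\in\F_\ell$. The frequencies $\overline{4\alpha}$ are distinct, so one of its Fourier coefficients has modulus at least a constant times $(b\ell)^{1-D/2}$, minus $O(AE)$. The function is at least this large at some $c$. When $C$ is large, the errors are less than half the main term. This proves the first claim.

For the second claim,
\[
\sum_{|v|^2=c}e(k\cdot v/\ell)=\ell^{-1}\sum_{\alpha\in\F_\ell}\sum_{v\in\F_\ell^D}e\Big(\frac{\alpha(|v|^2-c)+k\cdot v}\ell\Big)=\ell^{D-1}\mathbb I[k\equiv0]+O(\ell^{D/2}).
\]
Removing $v=0$ changes the sum by at most one. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Choose a Schwartz function $\varphi$ on $\R^D$ whose Fourier transform is $1$ on $\{|\xi|\le2\}$. There is a rapidly decreasing $\Psi\ge|\varphi|$ with spectrum in $\{|\xi|\le1/2\}$. To construct it, take a nonnegative Schwartz function with such spectrum whose integral over the unit ball is at least one, and convolve it with $z\mapsto\sup_{|z'-z|\le1}|\varphi(z')|$.

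Put $\varphi_\lambda=\lambda^D\varphi(\lambda\,\cdot)$ and define $\Psi_\lambda$ likewise. The exponential tails of $F$ give, uniformly,
\[
f_\lambda=f_\lambda*\varphi_\lambda+o(1),\qquad f_\lambda*\Psi_\lambda=f^**\Psi_\lambda+o(1).
\]
Suppose that $f_\lambda\ge-1$ on the ball of radius $\lambda^{-1+\delta}$ about $x$. Then $|f_\lambda|\le f_\lambda+2$ there. Outside this ball $\Psi_\lambda(x-\cdot)$ has negligible mass, and $\|f_\lambda\|_\infty\lesssim\lambda^D$. Hence
\[
|f_\lambda(x)|\le(|f_\lambda|*\Psi_\lambda)(x)+o(1)\le((f_\lambda+2)*\Psi_\lambda)(x)+o(1)\le3\|\Psi\|_1+o(1).
\]
The same argument applies to $-f_\lambda$. Take $M=3\|\Psi\|_1+1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Parseval's identity gives $\mathcal R(f_\lambda)\to0$. Since $\mathcal C\le\mathcal R$, Lemma~\ref{lem:sample} gives both consistency statements, for any $\Gamma$ and any $D$. We will prove that
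\begin{equation}\label{eq:goal}
\sup_U|f_\lambda|\to\infty\quad\text{as }\lambda\to\infty,\text{ for every nonempty open }U\subset\T^D .
\end{equation}
This suffices. Cover the torus by finitely many balls of radius $\epsilon/4$. By \eqref{eq:goal} and Lemma~\ref{lem:sign}, within $\epsilon/4$ of each ball there are deterministic points with $f_\lambda>1$ and with $f_\lambda<-1$. By Lemma~\ref{lem:sample}, $\fh$ has the same signs at all these points with probability tending to one. Every test point is then within $\epsilon$ of both signs.

\subsection{Reduction to quadratic phases}

Let $p_0,\dots,p_J$ be the points at which $\nu$ is normal, lifted to $\R^D$, with $p_0$ focusing $V$ at $o_0$. The divergence theorem writes $f^*_k$ as an oscillatory integral over $\Gamma$. By Definition~\ref{def:focus}(i), its critical points $p_i(k)$ are nondegenerate when $k/|k|$ is near $\nu$. Stationary phase with parameters~\cite[Theorem 7.7.6]{hormander} gives, in a cone about $\nu$,
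\begin{equation}\label{eq:sp}
f^*_k=\sum_{i=0}^Ja_i(k)e(-h_i(k))+O(|k|^{-D-1}),\qquad h_i(\xi)=\xi\cdot p_i(\xi).
\end{equation}
Each $a_i$ is a finite sum of smooth homogeneous functions. Its leading term has degree $-(D+1)/2$ and takes a value $a_i^0\ne0$ at $\nu$. Since $\nabla h_i(\xi)=p_i(\xi)$, the Hessian $H_i=\nabla^2h_i(\nu)$ annihilates $\nu$ and equals $S_{p_i}^{-1}$ on $\nu^\perp$.

Set
\[
\delta=\frac1{100D},\qquad L_1=\lambda^{2/3-\delta},\qquad L=\lambda^{1/2-\delta}.
\]
Let $\Lambda$ act as multiplication by $L_1$ on $V$ and by $L$ on $V^\perp$. Fix a smooth $\varphi\ge0$ supported in the unit ball, with $\int_{\nu^\perp}\varphi=1$. Let $\psi$ have Fourier transform $\varphi(\Lambda^{-1}(\xi-\lambda\nu))$. Then $\|\psi\|_1\lesssim1$, and $\psi$ has negligible mass outside radius $\lambda^{-1/4}$. So it is enough to show that $f_\lambda*\psi$ is large at some point of a fixed finite subset of $U$.

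Write $k=\lambda\nu+u$. Taylor's formula gives $h_i(k)=p_i\cdot k+u^\top H_iu/(2\lambda)$ plus a remainder. As a function of $w=\Lambda^{-1}u$ on the unit ball, the remainder and each of its derivatives are $O(L_1^3/\lambda^2)=o(1)$. Therefore
\begin{equation}\label{eq:Ti}
\begin{gathered}
(f_\lambda*\psi)(x)=\lambda^{-(D+1)/2}\sum_ia_i^0T_i(x)+o(1),\\
T_i(x)=\sum_kF(|k|^2-N)\,\varphi_i(\Lambda^{-1}u)\,e\Big((x-p_i)\cdot k-\frac{u^\top H_iu}{2\lambda}\Big).
\end{gathered}
\end{equation}
Here $\varphi_i$ depends on $\lambda$, is supported in the unit ball, and converges to $\varphi$ with all derivatives. Put $Z=\det\Lambda/(2\lambda L)$ and $S=2+\max_i\|H_i\|_{\mathrm{op}}$.

\begin{lemma}[Copies of a focus]\label{lem:copy}
Fix $x$ outside the segment $p_i+[-S,S]\nu$ modulo $\Z^D$. If $p_i$ focuses $V$ at $o_i=p_i-R_i\nu$, then
\[
T_i(x)/Z=e(-R_i\lambda)\,\Sing(x-o_i)+o(1).
\]
If $p_i$ does not focus $V$, then $T_i(x)/Z=o(1)$.
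\end{lemma}

\subsection{Proof of Lemma~\ref{lem:copy}}

Write $H=H_i$ and $z=x-p_i$. Let $\theta(t)$ be the sum defining $T_i(x)$ with $F(|k|^2-N)$ replaced by $e(t|k|^2)$. By Lemma~\ref{lem:filter},
\[
T_i(x)=\tfrac12\theta(0)+\mathrm{p.v.}\int W(t)\theta(t)\,dt .
\]
Let $P=\lambda^{1/4}$. The \emph{major arcs} consist of the points $t=a/q+\tau$ with $a/q$ reduced, $q\le P$ and $|\tau|\le P/(qL^2)$. On them we put $s=2\lambda\tau$. The \emph{core} of a major arc is the part where $|s|\le S$. The cores are disjoint for large $\lambda$.

\medskip\noindent\textbf{Outside the major arcs.}
Dirichlet's theorem gives a reduced $a/q$ with $P<q\le L^2/P$ and $|t-a/q|\le q^{-2}$. Weyl's inequality~\cite[Chapter 3]{montgomery} then states that, for every real $\beta$ and every interval $I$ of length $O(L)$,
\[
\Big|\sum_{m\in I}e(tm^2+\beta m)\Big|^2\lesssim(L^2/q+L+q)\log(2q)\lesssim L^2P^{-1}\log\lambda .
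\]
Split $\theta$ by a smooth partition of unity into $O(\det\Lambda/L^D)$ pieces, each supported on a coordinate cube of side $O(L)$. Since $L^2\le\lambda$, each piece is a sum of $e(t|k|^2)$ times a linear phase times an amplitude with $j$th derivatives $O(L^{-j})$. The Fourier transform of this amplitude has bounded $L^1$ norm. By Fourier inversion we can therefore apply Weyl's inequality in each coordinate. As $D\ge14$,
\begin{equation}\label{eq:minor}
|\theta(t)|\lesssim\det\Lambda\,(P^{-1}\log\lambda)^{D/2}\le\det\Lambda\;\lambda^{-7/4}\log^7\lambda .
\end{equation}

\medskip\noindent\textbf{Poisson summation on the major arcs.}
We have $e(a|k|^2/q)=\sum_rG(a/q,r)e(-r\cdot k)$, where $r$ runs over $q^{-1}\Z^D/\Z^D$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\theta(a/q+\tau)=\det\Lambda\;e(\tau N)\sum_{r\in q^{-1}\Z^D}G(a/q,r)\,e(\lambda(z-r)\cdot\nu)\,I(s,z-r),
\end{equation}
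where
\[
I(s,\zeta)=\int\varphi_i(w)\,e\Big((s\nu+\zeta)\cdot\Lambda w+\frac{w^\top\Lambda(s-H)\Lambda w}{2\lambda}\Big)dw .
\]
We use three estimates.
\begin{enumerate}
\item[(I1)] If $|s\nu+\zeta|\ge(1+|s|)\lambda^{-1/3}$, then $|I|\lesssim_j(L|s\nu+\zeta|)^{-j}$ for every $j$. Indeed, in the variable $u=\Lambda w$ the gradient of the phase is $s\nu+\zeta+O((1+|s|)L_1/\lambda)$. Its second derivatives are $O(|s\nu+\zeta|/L)$, and the amplitude is smooth at scale $L$. So we may integrate by parts in the direction of $s\nu+\zeta$. The sum of all such terms in \eqref{eq:poisson} is negligible.
\item[(I2)] If $|s|\ge S$, then $|I|\lesssim(L_1^2/\lambda)^{-13/2}\le\lambda^{-2}$. Indeed, the quadratic form $s-H$ restricted to $V$ has all eigenvalues of modulus at least one. We apply on $V$ the Fresnel bound
\[
\Big|\int g(w)\,e(\beta\cdot w+w^\top Aw/2)\,dw\Big|\le|\det A|^{-1/2}\|\widehat g\|_1 .
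\]
\item[(I3)] If $|s|\le S$, then $|I|\lesssim(1+L|s+\zeta\cdot\nu|)^{-2}$. Indeed, $H\nu=0$, so the coordinate $w_\nu=w\cdot\nu$ enters the phase only through $L(s+\zeta\cdot\nu)w_\nu+sL^2w_\nu^2/(2\lambda)$. We absorb the second term in the amplitude and integrate by parts twice.
\end{enumerate}

On a major arc, $q(1+|s|)\lambda^{-1/3}\lesssim\lambda^{-1/12+2\delta}\to0$. So for each $t$, at most one $r$ is not covered by (I1). By (I2), the bound \eqref{eq:minor} holds everywhere outside the cores. There $\|t\|\gtrsim1/\lambda$, so $\int|W|\lesssim\log\lambda$. The total contribution from outside the cores is thus $O(\det\Lambda\,\lambda^{-7/4}\log^8\lambda)=o(Z)$.

\medskip\noindent\textbf{The core at $t=0$.}
By the assumption on $x$, the quantity $|s\nu+z-r|$ is bounded below for $|s|\le S$ and $r\in\Z^D$. Hence $\theta$ is negligible on this core by (I1). So is $\theta'$, which has the same form with the amplitude multiplied by $2\pi i|k|^2$. Both $\theta(0)$ and the principal value over this core are therefore negligible.

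\medskip\noindent\textbf{The other cores.}
After division by $Z$, the pair $(a/q,r)$ contributes
\begin{equation}\label{eq:term}
G(a/q,r)\,e(\lambda\zeta\cdot\nu)\;L\int_{-S}^SW(a/q+\tau)e(\tau N)\,I(s,\zeta)\,ds,\qquad\zeta=z-r .
\end{equation}
By (I3) this is $O(q^{1-D/2})$. By (I1), only those $r$ within $O(\lambda^{-1/3})=o(1/q)$ of a fixed segment matter, and there are $O(q)$ of them. Denominator $q$ therefore contributes $O(q^{3-D/2})$ in all. This is summable, so it suffices to evaluate \eqref{eq:term} for each fixed pair.

For a fixed pair, $W(a/q+\tau)e(\tau N)=W(a/q)+o(1)$ by Lemma~\ref{lem:filter}. By (I1) the term tends to zero unless $\zeta=-s_0\nu$ with $|s_0|\le S$. In that case substitute $s=s_0+y/L$. Then $L\,ds=dy$, and
\[
I=\int\varphi_i(w)\,e(yw_\nu+w^\top Aw/2)\,dw,\qquad A=\frac{\Lambda(s_0-H)\Lambda}\lambda+O\Big(\frac{|y|L_1^2}{L\lambda}\Big).
\]
The error in $A$ tends to zero for fixed $y$, and (I3) allows dominated convergence in $y$. There are two cases.

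If $(s_0-H)V\ne0$, then $\|A\|_{\mathrm{op}}\gtrsim L_1L/\lambda\to\infty$. The Fresnel bound along an eigenvector of largest modulus gives $I\to0$.

If $(s_0-H)V=0$, then $p_i$ focuses $V$, with $s_0=R_i\in(-S,S)$ and $r=x-o_i$. By symmetry $s_0-H$ maps into $V^\perp$, so $\Lambda(s_0-H)\Lambda=L^2(s_0-H)$ and $A\to0$. Fourier inversion gives $\int I\,dy\to\int_{\nu^\perp}\varphi=1$. Thus \eqref{eq:term} equals $e(-R_i\lambda)W(a/q)G(a/q,x-o_i)+o(1)$.

Summing over $a/q$ proves the lemma. \qed

\subsection{Completing the proof}

Shrink $U$ so that it avoids the finitely many segments in Lemma~\ref{lem:copy}. For each $p_i$ that focuses $V$, let $r_i=o_0-o_i$. Then $r_0=0$, and $r_i\ne0$ in $\T^D$ for $i\ne0$ by Definition~\ref{def:focus}(ii).

Fix a large prime $\ell$ and consider the finitely many points $x=o_0+v/\ell$ that lie in $U$. At these points, \eqref{eq:Ti} and Lemma~\ref{lem:copy} give
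\[
(f_\lambda*\psi)(x)=\lambda^{-(D+1)/2}Z\Big(\sum_{i:\,p_i\text{ focuses }V}a_i^0\,e(-R_i\lambda)\,\Sing(r_i+v/\ell)+o(1)\Big)+o(1).
\]
Terms with irrational $r_i$ vanish. Apply Lemma~\ref{lem:cancel} with $b=1$ to the others, after dividing by $|a_0^0|$. For each $\lambda$ there is a residue $c$ such that the sum has modulus $\gtrsim\ell^{1-D/2}$ on $\mathcal Q_c$.

By the last part of Lemma~\ref{lem:cancel} and Weyl's criterion, the sets $o_0+\mathcal Q_c/\ell$ equidistribute as $\ell\to\infty$, uniformly in $c$. We may therefore fix $\ell$, independently of $\lambda$, so that all of them meet $U$. Finally,
\[
\lambda^{-(D+1)/2}Z=\tfrac12\lambda^{-(D+3)/2}L_1^{13}L^{D-14}=\tfrac12\lambda^{1/6-(D-1)\delta}\to\infty .
\]
This proves \eqref{eq:goal} and the theorem. \qed

\section{Focusing boundaries and robust kernels}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:half}}

Translate so that all phases vanish, and order the coordinates so that $w_1,\dots,w_{14}$ are the smallest weights. The boundary is smooth unless $w_0=\sum_j\pm w_j$, which defines a null set. Put $\theta_j=2\pi x^{(j)}$, $u_j=w_j\cos\theta_j$ and $s_j=w_j\sin\theta_j$. The boundary is $\{\sum_ju_j=-w_0\}$, its normal is $\nu=s/|s|$, and $S_p$ is the compression of $2\pi|s|^{-1}\operatorname{diag}(u)$ to $s^\perp$.

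We use $(u,s)$ as parameters, with all entries nonzero and $u_1=\dots=u_{14}$. They determine $\theta$, $w_j=(u_j^2+s_j^2)^{1/2}$ and $w_0=-\sum_ju_j$. The map $(u,s)\mapsto w$ is a submersion. Its image contains every $w$ under consideration, as one sees by taking $u_1$ small. By Fubini's theorem in local coordinates, it suffices to verify Definition~\ref{def:focus} for almost every $(u,s)$.

Let $V$ consist of the vectors in $s^\perp$ supported on the first $14$ coordinates. It has dimension $13$. The point $\theta$ focuses $V$ at the point with angles $\theta-s/u_1$. We fix $u$ such that no nonempty subset of its entries sums to zero, which excludes a null set, and we let $s$ vary.

\medskip\noindent\textbf{Condition (i).}
At any boundary point $\theta'$ where $\nu$ is normal, $s'=\mu s$ for some $\mu\ne0$. With $\tau=1-\mu^2$ and some signs $\varepsilon_j$, we have
\[
u_j'=\varepsilon_j(u_j^2+\tau s_j^2)^{1/2},\qquad\Phi_\varepsilon(\tau,s):=\sum_ju_j'=\sum_ju_j .
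\]
If all $u'_j\ne0$, the compression of $\operatorname{diag}(u')$ to $s^\perp$ is singular exactly when $\sum_js_j^2/u_j'=0$.

If $\tau=0$, the choice of $u$ forces $u'=u$, so $\theta'=\pm\theta$. For almost every $s$ we have $\sum_js_j^2/u_j\ne0$, so these two points are nondegenerate.

Now let $\tau\ne0$. If some $u_j'=0$, then $\tau=-u_j^2/s_j^2$. For $i\ne j$, the function $\Phi_\varepsilon(-u_j^2/s_j^2,s)$ is strictly monotone in $s_i^2$ on its domain, so this case occurs only for a null set of $s$. Where all $u_j'\ne0$, we have $\partial_{s_1}\Phi_\varepsilon=\tau s_1/u_1'\ne0$, so the solutions $(\tau,s)$ form a hypersurface. Apply Sard's theorem to its projection onto $s$. For almost every $s$, every solution satisfies $\partial_\tau\Phi_\varepsilon=\frac12\sum_js_j^2/u_j'\ne0$. This proves (i).

\medskip\noindent\textbf{Condition (ii).}
Suppose that $\theta'$ focuses $V$. Then for some $c$, we have $(\operatorname{diag}(u')-c)v\in\R s$ for every $v\in V$. Since $v_D=0$ and $s_D\ne0$, this vector is zero. Hence $u_1'=u_2'=c$, and so $\tau s_1^2=\tau s_2^2$. For almost every $s$ this forces $\tau=0$, that is, $\theta'=\pm\theta$.

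The point $-\theta$ focuses $V$ at angles $-(\theta-s/u_1)$. The two foci can coincide only if $\theta_1-\tan\theta_1\in\pi\Z$. This excludes countably many values of $s_1$. \qed

\subsection{Proof of Corollary~\ref{cor:open}}

The traceless quadratic forms on $\R^{13}$ form a space of dimension $90$. Let $C(v)=\sum_{i\in\Z/13\Z}v_{i-1}v_iv_{i+1}$. Its $13$ partial derivatives are traceless. They are independent, because $v_{i-1}v_{i+1}$ appears only in $\partial_iC$. Complete them to a basis with forms $Q_1,\dots,Q_{77}$. For $v\in\R^{13}$ and $w\in\R^{D-14}$, where $D-14\ge77$, put
\[
g_0(v,w)=\tfrac12|v|^2+|w|^2+C(v)+\sum_{j=1}^{77}w_jQ_j(v).
\]
Near $\nabla^2g_0(0)$, the symmetric matrices with a $13$-fold eigenvalue close to $1$ form a submanifold of codimension $90$. Its tangent space at $\nabla^2g_0(0)$ consists of the matrices whose $v$-block is scalar. In a suitable orthonormal frame, the shape operator of the graph of $g_0$ is $\nabla^2g_0+O(|v|^2+|w|^2)$. By construction it meets this submanifold transversally at the origin. By Brouwer degree, a transversal intersection survives $C^0$-small changes of the map. So every hypersurface that is $C^2$-close to the graph has a nonzero $13$-fold principal curvature at a point near the origin.

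Now take any smooth $\Gamma$ and $p\in\Gamma$, with normal $\nu$. Write $\Gamma$ near $p$ as the graph of $g$ over its tangent plane. Replace $g$ by $g+\chi(\cdot/r)(g_0-g)$, where $\chi$ is a bump function equal to $1$ near $0$. This changes $\Gamma$ by $O(r)$ in $C^1$.

Near $p$, the only point where $\nu$ is normal is now $p$ itself. As in the proof that Morse functions are dense, an arbitrarily small perturbation away from $p$ makes all other such points nondegenerate. A further small perturbation gives each of them simple principal curvatures. Both properties persist under $C^2$-small changes of $\Gamma$ and small changes of $\nu$. Hence a whole $C^2$-neighborhood of the new boundary is focusing. \qed

\subsection{Proof of Proposition~\ref{prop:matern}}

The population solution $f_\lambda$ now has multiplier $m(k/\lambda)$, where $m(\xi)=(1+(\lambda^{-2}+|\xi|^2)^s)^{-1}$. Since $\sum_km(k/\lambda)\lesssim\lambda^D$, the proof of Lemma~\ref{lem:sample}(a) gives $\|\fh-f_\lambda\|_\infty\to0$.

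Let $j=\lfloor D/2\rfloor+1$, so that $j<2s$. The derivatives of $m$ up to order $j$ are $O((1+|\xi|)^{-2s})$, uniformly in $\lambda$. By Cauchy--Schwarz and Plancherel, the inverse transform of $m$ has $L^1$ mass $O(r^{-1/2})$ outside radius $r\ge1$. Its integral is $(1+\rho)^{-1}$. Therefore, at distance at least $r/\lambda$ from $\Gamma$,
\[
|f_\lambda(x)-f^*(x)|\lesssim\rho+r^{-1/2}.
\]
So, with probability tending to one, all errors of $\fh$ lie within $O(1/\lambda)$ of $\Gamma$. The set of points within $\epsilon+O(1/\lambda)$ of $\Gamma$ has volume $O(\epsilon+1/\lambda)$. \qed

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

Consistency was shown at the start of Appendix~\ref{app:main}. By Lemma~\ref{lem:sample} we may assume $\|\fh-f_\lambda\|_\infty<1/2$. Fix $\eta>0$, and call a point \emph{regular} if it is farther than $\eta$ from both $\Gamma$ and the origin. The points within $2\eta$ of these sets have volume $O(\eta)$, and we let $\eta\to0$ at the end of each argument. Put
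\[
\beta=(D-2)/2,\qquad Y_0=\lambda^{-(D+1)/2}.
\]

For $k\ne0$ we have $f^*_k=Y(|k|)$, where $Y(r)=2(R/r)^{D/2}J_{D/2}(2\pi Rr)$. The Bessel asymptotics give
\[
Y(r)=\tfrac2\pi R^{(D-1)/2}r^{-(D+1)/2}\big(\cos(2\pi Rr-(D+1)\pi/4)+O(1/r)\big),
\]
and $Y'$ and $Y''$ are $O(r^{-(D+1)/2})$.

\subsection{An integral formula for the error}

Choose an even Schwartz function $\varphi$ on $\R$ with integral one and spectrum in $[-\eta,\eta]$. Let $\Phi(u)=\int_u^\infty\varphi$. By the Paley--Wiener theorem, $\Phi(|\xi|-\lambda)-\Phi(|\xi|+\lambda)$ is the Fourier transform of a kernel supported in $\{|x|\le\eta\}$. The integral of this kernel is $1$ up to a negligible error, so it reproduces $f^*$ at regular points up to such an error. We subtract this convolution from \eqref{eq:pop}.

Let $\chi$ be a smooth cutoff supported in $[1/2,2]$ and equal to $1$ near $1$. Define
\[
\Delta(j)=F(j-N)-\Phi(\sqrt j-\lambda),\qquad g(j)=Y(\sqrt j)\chi(j/N)e^{2\pi j/N},\qquad\Omega(t)=\sum_jg(j)\Delta(j)e(-jt).
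\]
The function $\Delta$ decays rapidly in $|\sqrt j-\lambda|$. Hence at regular points, up to a negligible error,
\begin{equation}\label{eq:circle}
f_\lambda(x)-f^*(x)=\int_0^1\Omega(t)\Theta(t,x)\,dt,\qquad\Theta(t,x)=\sum_ke^{-2\pi|k|^2/N}e(t|k|^2+k\cdot x).
\end{equation}
Summing over $k$ in absolute value bounds this by $O(\lambda^{D-1}Y_0)$. That tends to zero for $D\le2$, so we assume $D\ge3$ from now on. We claim that
\begin{equation}\label{eq:Omega}
|\Omega(t)|\lesssim Y_0\min(\lambda,\|t\|^{-1}),\qquad\Omega(t)=g(N)W(t)+O\big(Y_0\lambda^{-1}\|t\|^{-2}\big).
\end{equation}
We have $|g^{(i)}|\lesssim Y_0\lambda^{-i}$ for $i\le2$. The sequence $\Delta$ has $\ell^1$ norm $O(\lambda)$ and total variation $O(1)$. Summation by parts gives the first bound.

For the second, let $\gamma'_l=\Phi(\sqrt l-\lambda)-\Phi(\sqrt{l+1}-\lambda)$. This sequence has $\ell^1$ norm $O(1)$ and total variation $O(1/\lambda)$. The coefficient of $e(-lt)$ in $(1-e(t))(\Omega(t)-g(N)W(t))$ is
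\[
(g(l)-g(N))\gamma_l-g(l)\gamma_l'+(g(l)-g(l+1))\Delta(l+1).
\]
Each of these three sequences has total variation $O(Y_0/\lambda)$. A second summation by parts proves the claim.

\subsection{Upper bounds on the adversarial risk}

Use the Farey dissection of order $\lfloor\lambda\rfloor$. The arc $t=a/q+\tau$ contains $\{|\tau|\le1/(2q\lambda)\}$ and is contained in $\{|\tau|\le1/(q\lambda)\}$. With $z=1/N-i\tau$, Poisson summation gives
\begin{equation}\label{eq:theta}
\Theta(a/q+\tau,x)=(2z)^{-D/2}\sum_{r\in q^{-1}\Z^D}G(a/q,r)\exp\Big(-\frac{\pi|x-r|^2}{2z}\Big).
\end{equation}
Put $w=q\lambda|z|$. Then $w\le2$, $w\asymp q/\lambda+q\lambda|\tau|$ and $\operatorname{Re}(1/z)=q^2/w^2$. It follows that
\[
|\Theta|\lesssim(\lambda/w)^{D/2}e^{-\|qx\|^2/w^2},\qquad\int_{\text{arc}}|\Theta|\,d\tau\lesssim\lambda^{\beta}q^{-1}(q/\lambda+\|qx\|)^{-\beta}.
\]
By \eqref{eq:Omega}, the arc with $q=1$ contributes $O(\lambda^{-1/2})$ to \eqref{eq:circle} at regular points. Since $\sum_a\|a/q\|^{-1}\lesssim q\log q$, the arcs with denominator $q\ge2$ contribute $O(E_q(x))$, where
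\[
E_q(x)=\lambda^{-3/2}(\log q)\,(q/\lambda+\|qx\|)^{-\beta}.
\]
Thus, at regular points,
\begin{equation}\label{eq:upper}
|f_\lambda(x)-f^*(x)|\lesssim\lambda^{-1/2}+\sum_{2\le q\le\lambda}E_q(x).
\end{equation}

\medskip\noindent\textbf{Dimensions $3$ to $5$.}
We have $E_q\le\lambda^{(D-5)/2}q^{-\beta}\log q$. For $D=3$ and $D=4$ the sum in \eqref{eq:upper} is $O(\lambda^{-1/2}\log^2\lambda)$. For $D=5$, the terms with $q>q_0$ total $O(q_0^{-1/2}\log q_0)$, which is as small as we wish for a fixed $q_0$. The remaining terms tend to zero uniformly outside any neighborhood of the finitely many points with denominator at most $q_0$. So the regular points where $|f_\lambda-f^*|\ge1/2$ eventually lie in any such neighborhood. This proves part 1.

\medskip\noindent\textbf{Dimensions $D\ge6$.}
Recall that $Q_*=\lambda^{(D-5)/(D-2)}$, so $Q_*^\beta=\lambda^{(D-5)/2}$ and $Q_*^{D+1}=\lambda^{\kappa D}$. Suppose that $|f_\lambda-f^*|\ge1/2$ at a regular point $x'$. By \eqref{eq:upper}, there is a dyadic $w$ with $1/\lambda\le w\lesssim1$ such that the number $m\ge1$ of values of $q$ with $q/\lambda+\|qx'\|\in(w/2,w]$ satisfies
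\[
m\gtrsim w^\beta\lambda^{3/2}/\log^2\lambda .
\]
These $m$ integers and $0$ lie in $[0,\lambda w]$. Two of them differ by some $d$ with $1\le d\le\lambda w/m$, and then $\|dx'\|\le2w$. In particular,
\[
d\le d_w:=C\log^2\lambda\,\min(\lambda w,\lambda^{-1/2}w^{1-\beta})\le CQ_*\log^2\lambda .
\]
Every $x$ within $\epsilon$ of $x'$ satisfies $\|dx\|\le2w+d\epsilon$. Multiplication by $d$ preserves volume on the torus. So the volume of all such $x$ is at most a constant times
\[
\sum_w\big(d_ww^D+d_w^{D+1}\epsilon^D\big)\lesssim(\log\lambda)^{2D+3}\big(\lambda^{-1/2}+\lambda^{\kappa D}\epsilon^D\big).
\]
This tends to zero for $\epsilon=\lambda^{-\kappa-\delta}$, which proves the first half of part 2.

\subsection{The learned function at rational points}

Let $D\ge6$, and let $x$ be a regular point with denominator $d\in[2,\lambda]$. Put $c_D=\pi^{D/2}/\Gamma(D/2)$, where $\Gamma(\cdot)$ is the gamma function. We claim that
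\begin{equation}\label{eq:rational}
f_\lambda(x)-f^*(x)=c_D\lambda^{D-2}Y(\lambda)\Sing(x)+O\Big((Q_*/d)^\beta\,\frac d\lambda\log^2\lambda+1+\sum_{2\le q\le\lambda,\ d\nmid q}E_q(x)\Big).
\end{equation}
The arcs with $d\nmid q$ were bounded above. If $d\mid q$, the terms of \eqref{eq:theta} with $r\ne x$ total $O((\lambda/w)^{D/2}e^{-1/w^2})=O(\lambda^{D/2})$. Over all arcs they contribute $O(\lambda^{D/2}\int|\Omega|)=O(\lambda^{-1/2}\log\lambda)$.

For the term $r=x$, \eqref{eq:Omega} and Lemma~\ref{lem:filter} give
\[
\Omega(a/q+\tau)=e^{2\pi}Y(\lambda)W(a/q)e(-N\tau)+O\big(Y_0\|a/q\|^{-1}q/\lambda\big).
\]
Since $(2z)^{-D/2}=c_D\int_0^\infty s^\beta e^{-2\pi s/N}e(\tau s)\,ds$, Fourier inversion gives
\[
\int_\R e(-N\tau)(2z)^{-D/2}d\tau=e^{-2\pi}c_D\lambda^{D-2}.
\]
Also $\int_\R|z|^{-D/2}d\tau\lesssim\lambda^{D-2}$, and the part of this integral outside the arc is $O((q\lambda)^\beta)=O(\lambda^{D-2}q/\lambda)$. So the arc contributes $c_D\lambda^{D-2}Y(\lambda)W(a/q)G(a/q,x)$, with error $O(Q_*^\beta q^{-D/2}\|a/q\|^{-1}q/\lambda)$.

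Summing these errors over $a$ and over the multiples $q\le\lambda$ of $d$ gives the first error term in \eqref{eq:rational}. That term also bounds the contribution of the denominators $q>\lambda$ in $\Sing(x)$. This proves \eqref{eq:rational}.

\subsection{Lower bound on the adversarial risk}

By monotonicity in the radius we may assume $\delta<1/D$. Set
\[
Q=Q_*\lambda^{-\delta/4},\qquad\epsilon'=\lambda^{-\kappa+\delta/2},\qquad\text{so that}\qquad Q^{D+1}\epsilon'^D=\lambda^{(D-1)\delta/4}.
\]
Let $\mathcal P$ be the set of rational points whose denominator is a prime $b\in[Q,2Q]$. Choose a prime $\ell\in[\log^2\lambda,2\log^2\lambda]$. For each $r\in\mathcal P$, Lemma~\ref{lem:cancel} with $J=0$ gives a residue $c(r)$. We call the points $r+v/\ell$ with $v\in\mathcal Q_{c(r)}$ \emph{candidates}.

\medskip\noindent\textbf{Most points are close to $\mathcal P$.}
Let $h=Q\epsilon'$, so that $h\to0$ and $hQ\to\infty$. Let $\varphi_h$ be the periodization of $\varphi(\cdot/h)$, where $\varphi\ge0$ is now a smooth bump on the unit ball. Put $X(x)=\sum_b\varphi_h(bx)$, summed over the primes in $[Q,2Q]$. Then $\E X\asymp h^DQ/\log Q\to\infty$.

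The variances of the summands total $O(\E X)$. For distinct primes $b$ and $b'$ the covariance is
\[
h^{2D}\sum_{k\ne0}\widehat\varphi(hb'k)\overline{\widehat\varphi(hbk)}=o(h^{2D}).
\]
By Chebyshev's inequality, $X>0$ outside a set of volume $o(1)$. If $X(x)>0$, then $x$ is within $\epsilon'$ of $\mathcal P\cup\{0\}$. So the $\epsilon'$-neighborhood $\mathcal A$ of $\mathcal P$ has volume $1-o(1)$.

\medskip\noindent\textbf{Most points are close to a candidate.}
Let $\mathcal A_c$ be the $\epsilon'$-neighborhood of $\{r\in\mathcal P:c(r)=c\}$. Outside a set of $x$ of volume $o(1)$, at least half of the coset $x+\ell^{-1}\Z^D/\Z^D$ lies in $\mathcal A$. Some $\mathcal A_c$ then has density $\alpha\ge1/(2\ell)$ in this coset.

Identify the coset with $\F_\ell^D$, and convolve the indicator of $\mathcal A_c$ with the uniform measure on $\mathcal Q_c$. The result has mean $\alpha$. By Lemma~\ref{lem:cancel} and Parseval's identity, its variance is $O(\ell^{2-D}\alpha)$. It therefore vanishes on at most a fraction $O(\ell^{3-D})$ of the coset. Wherever it is positive, there is a candidate within distance $\epsilon'$. Thus all points outside a set of volume $o(1)$ are within $\epsilon'$ of a candidate.

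\medskip\noindent\textbf{Most candidates produce errors.}
Let $x'$ be uniform among the points with denominator $b\ell$, and suppose $b\ell\nmid q$. Then $qx'$ is uniform among the points with denominator $b$, $\ell$ or $b\ell$, depending on $q$. Since $\beta<D$, in each case $\E\|qx'\|^{-\beta}\lesssim1$. So the last sum in \eqref{eq:rational} has mean $O(\lambda^{-1/2}\log\lambda)$.

Discard the points at which this sum exceeds one. By Markov's inequality, their $\epsilon'$-neighborhood has volume at most a constant times
\[
\lambda^{-1/2}(\log\lambda)\,\ell^DQ^{D+1}\epsilon'^D=o(1).
\]
At each remaining regular candidate, Lemma~\ref{lem:cancel}, \eqref{eq:cos} and \eqref{eq:rational} give
\[
|f_\lambda(x')|\gtrsim\frac{(Q_*/(b\ell))^\beta}{\log\lambda}\to\infty .
\]
Here we used that $(b\ell/\lambda)\log^3\lambda\to0$.

Since $\kappa<1$, Lemma~\ref{lem:sign} provides points within $\lambda^{-\kappa}$ of $x'$ at which $\fh$ takes each sign. For large $\lambda$ we have $\epsilon'+\lambda^{-\kappa}\le\lambda^{-\kappa+\delta}$. Hence $\Cadv(\fh,\lambda^{-\kappa+\delta})\ge1-O(\eta)-o(1)$, where the constant in $O(\eta)$ depends only on $D$ and $R$. Letting $\eta\to0$ completes the proof. \qed

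\end{document}
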